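\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{One-Step Local Convergence of a Semismooth Newton-Type Method\\
for the Nearest Doubly Stochastic Matrix Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Hu, Im, Li and Wolkowicz compute the nearest doubly stochastic matrix with a
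semismooth Newton method that first moves each dual iterate to a vertex of its
equivalence class. Their main theorem is that this method converges locally at
a Q-quadratic rate, with no nondegeneracy assumption. We give a short proof of
a stronger statement: once the residual is below a fixed threshold, the next
iterate is an exact solution, whichever vertex is chosen. The proof needs no
error bound, no semismoothness estimate and no comparison of vertices. It
applies unchanged to projection onto any nonempty polyhedron in standard form.
\end{abstract}

\noindent\textbf{Key Words:} doubly stochastic matrix, polyhedral projection,
semismooth Newton method, degeneracy, finite termination.

\section{Introduction}

The local theory of Newton's method for semismooth equations usually assumes
that the generalized Jacobian at a solution is nonsingular, see
e.g.,~\cite{QS}. The dual equation of the nearest doubly stochastic matrix
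problem can violate this assumption, and its solutions need not be isolated.
One remedy is to regularize the Newton system, e.g.,~\cite{LST}. Hu, Im, Li and
Wolkowicz~\cite{HILW} instead replace the iterate by a vertex of the polyhedron
of dual points that give the same primal point. A nonsingular Jacobian is
available there, and they prove local Q-quadratic convergence of the resulting
method~\cite[Theorem~3.17]{HILW}.\footnote{Numbered statements and proofs
in~\cite{HILW} refer to the arXiv version of July 2021.}
In this paper we give a two-paragraph proof that the method is locally exact
after one step, see Theorem~\ref{thm:main} below.

The obstacle in the existing analyses is that the move to a vertex can be long,
even arbitrarily close to a solution. In~\cite[Lemma~3.16]{HILW} the new vertex
is shown to lie near a vertex of the solution set. This takes a comparison of
two block decompositions, Hoffman's error bound~\cite{Hof}, and an induction
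over block shifts. Ding, Feng and Li~\cite{DFL} recently extended the method to
general polyhedra and inexact steps, and made it globally convergent. Their
local analysis also rests on displacement bounds for extreme points, obtained
from polyhedral error bounds and support reduction. We avoid such bounds by
arguing with the residual, which the move to a vertex does not change.

\subsection{Preliminaries}

A square matrix is \emph{doubly stochastic} if its entries are nonnegative and
all of its row and column sums equal one. Given $\hat X\in\R^{n\times n}$, we
seek the doubly stochastic matrix closest to $\hat X$ in the Frobenius norm.
Below, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $e$ is
the all-ones vector, and $v_+$ is the entrywise positive part of $v$.

\subsubsection{Vector Form and Optimality Conditions}

Put $m=2n-1$ and $N=n^2$, and identify $X\in\R^{n\times n}$ with the vector
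$x\in\R^N$ of its entries. Let $Ax\in\R^m$ list the $n$ column sums and the
first $n-1$ row sums of $X$; these determine the last row sum. With $b=e$, the
problem is to find
\begin{equation}\label{eq:prob}
x^*=\argmin\left\{\tfrac12\|x-\hat x\|^2 \,:\, Ax=b,\ x\ge0\right\}.
\end{equation}
The feasible set is nonempty, closed and convex, so $x^*$ exists and is unique.
Write $y\in\R^m$ as $(c,r)\in\R^n\times\R^{n-1}$. Then
\begin{equation}\label{eq:AT}
(A^Ty)_{ij}=r_i+c_j,\qquad\text{where } r_n:=0.
\end{equation}
If $A^Ty=0$, then $i=n$ gives $c=0$, and so $r=0$. Thus the columns
$a_1,\dots,a_N$ of $A$ span $\R^m$.

We use the standard dual reformulation, e.g.,~\cite{LST,HILW}. Define
\[
w(y):=\hat x+A^Ty,\qquad F(y):=A\,w(y)_+-b .
\]
The Karush--Kuhn--Tucker conditions are necessary and sufficient for a convex
quadratic program. Hence $x=x^*$ if, and only if, there are $y,z$ with
\[
Ax=b,\qquad x-z=w(y),\qquad x,z\ge0,\qquad x^Tz=0 .
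\]
The last three conditions say that $x=w(y)_+$ and $z=(-w(y))_+$. Therefore $F$
has a zero $y^*$, and
\begin{equation}\label{eq:opt}
F(y)=0\iff w(y)_+=x^* .
\end{equation}

\subsubsection{Semismooth Newton Steps}

For $S\subseteq\{1,\dots,N\}$, let $D_S$ be the diagonal zero-one matrix with
ones in the positions $S$. Set
\[
V_S:=AD_SA^T,\qquad S(y):=\{\ell \,:\, w_\ell(y)\ge0\}.
\]
Since $d^TV_Sd=\sum_{\ell\in S}(a_\ell^Td)^2$, we have
\begin{equation}\label{eq:span}
V_S\text{ is nonsingular}\iff\{a_\ell:\ell\in S\}\text{ spans }\R^m .
\end{equation}
The matrix $V_{S(y)}$ is what~\cite{HILW} calls the \emph{maximal} element of
the generalized Jacobian of $F$ at $y$. (As $A^Te>0$, it equals $F'(y+te)$ for
all small $t>0$.) When it is nonsingular, the Newton step from $y$ leads to
$y-V_{S(y)}^{-1}F(y)$.

A sequence $y^k\to\bar y$ converges \emph{Q-quadratically} if
$\|y^{k+1}-\bar y\|\le C\|y^k-\bar y\|^2$ for some $C$ and all large $k$. As
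usual, a run that stops at a solution is regarded as constant from then on.

\begin{remark}
Exactness of Newton steps for piecewise affine problems is a known phenomenon.
The results closest to our argument are the following.
\begin{enumerate}
\item Fischer and Kanzow~\cite{FK} prove local one-step termination of a Newton
method for linear complementarity problems.
\item Roubal~\cite[Corollary~4.5]{Rou} gives a residual threshold for one-step
termination for affine complementarity problems on a box, when all principal
submatrices are nonsingular.
\item Deng~\cite{Deng} uses a finite family of closed polyhedra to prove finite
termination for least squares with a polyhedral penalty, under a rank condition
that makes the solution unique.
\end{enumerate}
The device of discarding the finitely many polyhedral pieces whose images miss
a given point goes back at least to Robinson~\cite{Rob}. What we add is the
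observation that this device is unaffected by the move to a vertex, and so
replaces the whole perturbation analysis of that move.
\end{remark}

\subsection{Contributions}
\begin{enumerate}
\item We prove the main theorem of~\cite{HILW} for all data and every choice of
vertex, and sharpen it to termination in one step. Apart from the optimality
conditions above, we quote only two textbook facts about vertices of polyhedra.
\item We show that, from any starting point, a run that does not cycle reaches
an exact solution.
\item We recover the vertex estimate behind the original proof as a consequence
of the theorem.
\end{enumerate}

\section{The Modified Semismooth Newton Method}\label{sec:main}

In this section we show that the method is well defined, and then that it is
locally exact. Lemma~\ref{lem:vertex} and Theorem~\ref{thm:main} use only that
\eqref{eq:prob} is feasible and that $A$ has full row rank.

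\subsection{Equivalence Classes and Vertices}

\begin{definition}[\cite{HILW}]
The \emph{equivalence class} of $y\in\R^m$ is
$[y]:=\{u\in\R^m : w(u)_+=w(y)_+\}$.
\end{definition}

The function $F$ is constant on each class, and by~\eqref{eq:opt} its set of
zeros is the class $[y^*]$.

We recall two facts about a nonempty polyhedron in $\R^m$ given by linear
equations and inequalities, see~\cite[Theorems~2.2, 2.3 and~2.6]{BT}. It has a
vertex if, and only if, the normals of its constraints span $\R^m$. One of its
points is a vertex if, and only if, the normals of the constraints active at
that point span $\R^m$. These facts give the next lemma, which is obtained
through bipartite graphs in~\cite{HILW}; see~\cite[Theorem~1]{DFL} for a
version for general polyhedra.

\begin{lemma}\label{lem:vertex}
Every class $[y]$ is a polyhedron that has a vertex. A point $u\in[y]$ is a
vertex if, and only if, $V_{S(u)}$ is nonsingular.
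\end{lemma}
\begin{proof}
With $x=w(y)_+$, the class consists of the solutions $u$ of
\begin{equation}\label{eq:class}
w_\ell(u)=x_\ell\ \text{ if }x_\ell>0,\qquad\quad
w_\ell(u)\le0\ \text{ if }x_\ell=0 .
\end{equation}
The normals are $a_1,\dots,a_N$, and they span $\R^m$. The constraints active
at $u\in[y]$ are exactly those with $\ell\in S(u)$. Now apply the two facts
and~\eqref{eq:span}.
\end{proof}

\begin{remark}\label{rem:find}
The proof below does not depend on how a vertex is found, but finding one is
easy. If $V_{S(u)}$ has a null vector $d\ne0$, then $a_\ell^Td=0$ for all
$\ell\in S(u)$. Changing the sign of $d$ if needed, we have $a_\ell^Td>0$ for
some $\ell\notin S(u)$. Move from $u$ along $d$ until a negative entry of $w$
first reaches zero. This preserves $w(u)_+$ and increases the rank of
$V_{S(u)}$, so at most $m$ moves lead to a vertex.

For doubly stochastic matrices, view $S(u)$ as the edge set of a bipartite
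graph on the rows and columns. By~\eqref{eq:AT}, $d=(c,r)$ is a null vector
exactly when the labels $r_i$ and $-c_j$ take a single value on each component.
Since $r_n=0$, the point $u$ is a vertex if, and only if, the graph is
connected. Otherwise one can use the label $0$ on the component of row $n$ and
$1$ elsewhere. Shifts of this kind make up the procedure
in~\cite[Theorem~3.15]{HILW}.
\end{remark}

\subsection{The Algorithm and its One-Step Convergence}

Algorithm~\ref{alg} is~\cite[Algorithm~3.1]{HILW} with an arbitrary rule for
choosing the vertex. We set the stopping tolerance to zero, as a positive
tolerance only truncates the run. By Lemma~\ref{lem:vertex}, every step is well
defined.

\begin{algorithm}[H]
\caption{The Modified Newton Method of Hu, Im, Li and Wolkowicz}\label{alg}
\begin{algorithmic}[1]
\STATE Take $y^0\in\R^m$ and set $k=0$
\WHILE{$F(y^k)\ne0$}
\STATE Choose any vertex $\tilde y^k$ of $[y^k]$, and let $S=S(\tilde y^k)$
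\STATE Set $y^{k+1}=\tilde y^k-V_S^{-1}F(\tilde y^k)$, and increase $k$ by one
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a $\delta>0$, depending only on $A,b,\hat x$, such that for every
choice of the vertex $\tilde y^k$,
\[
\|F(y^k)\|<\delta\quad\Longrightarrow\quad
y^{k+1}\text{ is a vertex of the solution set }[y^*].
\]
In particular, if $\dist(y^k,[y^*])<\delta/\|A\|^2$, then Algorithm~\ref{alg}
stops at a point of $[y^*]$ after at most one more step, and hence converges to
that point Q-quadratically.
\end{theorem}
\begin{proof}
For each $S$ with $V_S$ nonsingular, consider the closed set
$P_S:=\{u\in\R^m : w(u)_+=D_Sw(u)\}$. We have
\begin{equation}\label{eq:affine}
F(u)=V_Su+AD_S\hat x-b\qquad\text{for all }u\in P_S .
\end{equation}
The right-hand side is an invertible affine map of $\R^m$, so $F(P_S)$ is
closed. There are finitely many sets $S$. We can therefore choose $\delta>0$ so
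that the ball $\{v:\|v\|<\delta\}$ meets only those sets $F(P_S)$ that
contain~$0$.

Now let $\|F(y^k)\|<\delta$ and $S=S(\tilde y^k)$. Then $V_S$ is nonsingular by
Lemma~\ref{lem:vertex}, and $\tilde y^k\in P_S$. Since $F(\tilde y^k)=F(y^k)$,
the set $F(P_S)$ meets the ball. Hence $F(\bar y)=0$ for some $\bar y\in P_S$.
By~\eqref{eq:affine},
\[
F(\tilde y^k)=F(\tilde y^k)-F(\bar y)=V_S(\tilde y^k-\bar y),
\qquad\text{that is,}\qquad y^{k+1}=\bar y\in[y^*].
\]
Moreover, $\bar y\in P_S$ gives $S\subseteq S(\bar y)$, so $\bar y$ is a vertex
by~\eqref{eq:span} and Lemma~\ref{lem:vertex}. For the last assertion, the map
$v\mapsto v_+$ is nonexpansive, and thus
$\|F(y^k)\|\le\|A\|^2\dist(y^k,[y^*])$.
\end{proof}

\begin{remark}
The proof never compares $\tilde y^k$ with $y^k$, and the two can be far apart.
For example, let
$\hat X=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. The
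nearest doubly stochastic matrix is the identity, and
$[y^*]=\{(-t,0,t):|t|\le1\}$. On a neighbourhood of the solution $0$, the set
$S(y)$ has two elements, so the $3\times3$ matrix $V_{S(y)}$ is singular. The
move to a vertex must leave this neighbourhood, however close $y^k$ is to $0$.
\end{remark}

The threshold $\delta$ may be small, and we do not claim global convergence.
However, along an infinite run the residual norm stays at least $\delta$. So on
any neighbourhood of $[y^*]$ from which the method converges to a solution, it
also terminates. The only alternative to termination is \emph{cycling} in the
sense of~\cite{HILW}, i.e., the repetition of an iterate. (Compare~\cite{Guo}
for absolute value equations.)

\begin{corollary}
From any starting point, a run of Algorithm~\ref{alg} that does not cycle stops
at a point of $[y^*]$ after finitely many steps.
\end{corollary}
\begin{proof}
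By~\eqref{eq:affine}, $y^{k+1}=V_S^{-1}(b-AD_S\hat x)$ with $S=S(\tilde y^k)$.
There are finitely many such points.
\end{proof}

\section{Compactness and the Local Error Bound Condition}

In this section we return to the doubly stochastic constraints. We verify that
the polyhedron $[y^*]$ is compact, as stated in~\cite[Theorem~3.17]{HILW}, and
we derive the estimates of~\cite[Lemma~3.16]{HILW} from
Theorem~\ref{thm:main}. Nothing here was used in Section~\ref{sec:main}. The
first result corresponds to~\cite[Remark~3.13]{HILW}.

\begin{lemma}\label{lem:compact}
If $\|F(y)\|_1<1$, then $[y]$ is a polytope. In particular, $[y^*]$ is compact
and convex.
\end{lemma}
\begin{proof}
Let $X$ be the matrix with entries $w(y)_+$. Each of its row and column sums is
within $\|F(y)\|_1$ of one. For the last row, this holds because the row sums
and the column sums have the same total. So every row and every column of $X$
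has a positive entry.

Let $(c,r)$ be a recession direction of $[y]$. By~\eqref{eq:AT}
and~\eqref{eq:class}, $r_i+c_j\le0$ for all $i,j$, with equality when
$X_{ij}>0$. Hence $r_i=-\max_jc_j$ for every $i$, and $c_j=-\max_ir_i$ for
every $j$. As $r_n=0$, we get $r=0$ and then $c=0$. Thus $[y]$ is bounded.
\end{proof}

Let $\ext[y]$ be the set of vertices of $[y]$, and let $\beta$ be the largest
value of $\|V_S^{-1}\|$ over all $S$ with $V_S$ nonsingular.

\begin{corollary}\label{cor:bound}
Suppose that $\|F(y)\|_1<\min\{1,\delta\}$. Then:
\begin{enumerate}
\item $\dist(u,\ext[y^*])\le\beta\|F(y)\|$ for every $u\in\ext[y]$;
\item $\dist(u,[y^*])\le\beta\|F(y)\|$ for every $u\in[y]$.
\end{enumerate}
\end{corollary}
\begin{proof}
The Newton step from $u\in\ext[y]$ has length at most $\beta\|F(y)\|$, and it
ends in $\ext[y^*]$ by Theorem~\ref{thm:main}. This proves the first item. The
second follows because $\dist(\cdot,[y^*])$ is convex and, by
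Lemma~\ref{lem:compact}, $[y]$ is the convex hull of $\ext[y]$.
\end{proof}

\begin{remark}
With $u=y$, the second item is the \emph{local error bound condition} for $F$.
That it holds for some constant is known from Robinson's theorem on polyhedral
multifunctions~\cite{Rob}, see~\cite[Lemma~3]{DFL}. The assertion
in~\cite[Theorem~4.3]{HILW} that this condition fails is therefore incorrect,
and it no longer appears in the abstract of the journal version. The
convergence theorem does not depend on that assertion.
\end{remark}

\section{Conclusion}

The move to a vertex keeps the residual and places the iterate on a piece where
$F$ agrees with an invertible affine map. If the residual is small, that piece
contains a solution, and the Newton step finds it. This proves the local
convergence theorem of~\cite{HILW}, with one-step termination in place of the
quadratic rate. The same proof covers projection onto any nonempty set
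$\{x\ge0:Ax=b\}$ with $A$ of full row rank, even if the dual solution set is
unbounded.

\end{document}
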